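\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\cvd}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Thermostatic differential games with fully coupled dynamics and cost: a barrier condition for continuity and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discounted zero-sum differential game with bounded Lipschitz data, switched by finitely many delayed relays which act on distinct coordinates of the state. The dynamics and the cost may depend jointly on both controls. At its thresholds, each relay is either controllable by one player against the other, or crossed transversally under all controls. We introduce a condition on the barriers of the game at the corners where thresholds of the two players meet. It holds automatically in the decoupled game of Bagagiolo, Maggistro and Zoppello. Under this condition, the value function (lower or upper) is the unique bounded continuous viscosity solution of a system of Hamilton-Jacobi-Isaacs equations, and semicontinuous sub- and supersolutions can be compared away from the thresholds. If the hypotheses hold uniformly, the value is H\"older continuous. For one controllable relay per player, the barrier condition is also necessary if continuity is to hold for all costs, all discount factors and all small local perturbations of the dynamics.
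\end{abstract}

\section{Introduction}

Two players act, through measurable controls $\alpha\in{\cal A}$ and $\beta\in{\cal B}$, on a common state $X\in\R^n$:
\begin{equation}\label{eq:dyn}
X'(t)=f(X(t),W(t),\alpha(t),\beta(t)),\qquad (X(0),W(0))=(x,w).
\end{equation}
Here $W=(W_1,\dots,W_N)\in\{-1,1\}^N$, and $W_i$ is the output of a thermostatic relay with input $X_i$. It jumps to $1$ when $X_i$ passes an upper threshold, and to $-1$ when $X_i$ passes a lower one. The first player minimizes, and the second one maximizes,
\[
J(x,w,\alpha,\beta)=\int_0^{+\infty}e^{-\lambda t}\ell(X(t),W(t),\alpha(t),\beta(t))\,dt .
\]
With the sets $\Gamma,\Xi$ of non-anticipating strategies of Elliott-Kalton \cite{EK}, the lower and upper values are
\begin{equation}\label{eq:values}
\underline V(x,w)=\inf_{\gamma\in\Gamma}\sup_{\beta\in{\cal B}}J(x,w,\gamma[\beta],\beta),\qquad
\overline V(x,w)=\sup_{\xi\in\Xi}\inf_{\alpha\in{\cal A}}J(x,w,\alpha,\xi[\alpha]).
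\end{equation}

Bagagiolo-Maggistro-Zoppello \cite{BMZ} studied the case where each player has a separate state equation with one relay, controllable at its thresholds, and where $\ell$ is a sum of two terms containing one control each. Their main theorem identifies each value as the only bounded continuous solution of a system of four Hamilton-Jacobi-Isaacs (HJI) equations which satisfies two additional inequalities at the corners. They leave coupled dynamics and coupled costs as a problem for further study.

Our goal is to remove both decoupling hypotheses, and to find out how far this is possible. We allow any $N\le n$, and any bounded continuous $f,\ell$ which are Lipschitz in $x$. Each relay is either controllable at its thresholds by one player, whatever the opponent does, or it is crossed transversally under all controls. This is hypothesis (C) below. A second hypothesis, (B), concerns the corners where thresholds of both players meet. For two relays it says that every barrier which issues from the corner and separates the two thresholds is travelled away from the corner. We prove the following.

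\begin{itemize}
\item Under (C) and (B), the value is continuous, and it is the unique bounded continuous solution of the HJI system, with no additional corner inequalities. Away from the thresholds it is the only bounded solution, continuous or not. If (C) and (B) hold uniformly, it is H\"older continuous, and Lipschitz continuous for large $\lambda$ (Theorems \ref{thm:comparison} and \ref{thm:main}).
\item Hypothesis (B) does not involve the cost. With one relay per player, it follows from (C) for the dynamics of \cite{BMZ}, and also for all dynamics $F(x,w)a+G(x,w)b$ with controls in Euclidean unit balls (Proposition \ref{prop:automatic}).
\item With one relay per player and under (C), hypothesis (B) holds \emph{if and only if} the value is continuous for all costs, all discount factors and all small local perturbations of $f$ (Theorem \ref{thm:sharp}). In particular, (C) alone does not guarantee that the system has a continuous solution (Example \ref{ex:third}).
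\end{itemize}

The first step is to show by dynamic programming that the values solve the system as possibly discontinuous viscosity solutions. No controllability is needed here.

The second step is a comparison estimate, which replaces the construction of constrained strategies and the fixed point argument of \cite{BMZ}. We double the variables, and use penalties to keep the first point off the thresholds of the minimizer and the second point off those of the maximizer. With coupled dynamics, these penalties could change the Hamiltonian in either direction. Hypothesis (B) gives the change the right sign, once the Hamiltonian is truncated. If one of the two points switches, we force the other one to follow. This may set off further switches, but the chain ends after at most $2N$ steps, and a weight in the test function pays for the loss of distance.

The third step is to apply this estimate to the two envelopes of the value, which gives continuity and uniqueness together. The last step is the converse: from a barrier running into a corner, we build a cost for which the value jumps.

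\medskip
{\it Motivations and literature.}

Coupling is present as soon as the players act on the same system, as when two heaters influence the temperatures of two adjacent rooms. Moreover, under the hypotheses of \cite{BMZ} the upper and lower Hamiltonians always coincide, so that games without the Isaacs condition only appear when some coupling is allowed.

The closest work is \cite{BMZ}, from which we take the model and its description by overlapping sectors coupled through boundary conditions. It rests on the exit-time theory of \cite{BMZexit}. There, constrained strategies are also constructed when one player has weakly coupled dynamics, but the uniqueness theory is for the decoupled case. One-player problems with several relays are treated in Bagagiolo-Danieli \cite{BD}, and hybrid games with jumps of the state in Dharmatti-Ramaswamy \cite{DR}. For games with state constraints, see Koike \cite{Koike} and Bettiol-Cardaliaguet-Quincampoix \cite{BCQ}. Bettiol-Quincampoix-Vinter \cite{BQV} allow fully coupled controls with a common state constraint, and characterize the lower value when the minimizer can enforce it. Our difficulty is a different one: it arises where faces in the charge of opposite players intersect.

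Several of our tools are classical. Barriers and semipermeable surfaces are due to Isaacs \cite{Isaacs}. Discontinuous solutions with relaxed Dirichlet conditions come from Barles-Perthame \cite{BP} and Ishii \cite{Ishii}. The use of inward controls in comparison proofs goes back to Soner \cite{Soner}, and test functions whose gradient is adapted to the boundary appear in Dupuis-Ishii \cite{DI} and Ishii-Koike \cite{IK}. General references are Bardi-Capuzzo Dolcetta \cite{BCD} for viscosity solutions and Visintin \cite{Visintin} for relays.

\medskip
{\it Plan of the paper.}

Section \ref{sec:relay} defines the trajectories, and Section \ref{sec:game} contains the hypotheses. The HJI system is derived in Section \ref{sec:DPP}. Section \ref{sec:comparison} is devoted to comparison, and Section \ref{sec:main} to the main theorem. The converse is in Section \ref{sec:sharp}. Section \ref{sec:num} gives a numerical scheme which converges away from the thresholds, and Section \ref{sec:concl} lists what remains open.

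\section{Thermostatic relays in a coupled system}\label{sec:relay}

Let $1\le N\le n$ and $Q=\{-1,1\}^N$. The $i$-th relay has input $x_i$ and thresholds $\rho^i_{-1}<\rho^i_1$. (Linearly independent linear inputs reduce to this case by a change of variables.) We put $r_0=\min_i(\rho^i_1-\rho^i_{-1})$ and, for $w\in Q$,
\[
d_i(x,w)=w_i(x_i-\rho^i_{-w_i}),\qquad \n_i=\n_i(w)=w_ie_i,\qquad
\Omega_w=\{x\in\R^n\ |\ d_i(x,w)>0\ \ \forall i\}.
\]
Thus $\n_i=\nabla d_i$ is the inner normal to the $i$-th face of the sector $\Omega_w$. The state space is $\St=\{(x,w)\ |\ w\in Q,\ x\in\overline\Omega_w\}$. For $(x,w)\in\St$ we set
\[
K(x,w)=\{i\ |\ d_i(x,w)=0\},\qquad K_\eps(x,w)=\{i\ |\ d_i(x,w)\le\eps\}.
\]
For $S\subseteq\{1,\dots,N\}$, the mode $w^S$ is obtained from $w$ by changing the signs of the components in $S$, and $w^i=w^{\{i\}}$. Then
\begin{equation}\label{eq:gap}
d_k(x,w^S)=d_k(x,w)\ \mbox{ if }k\notin S,\qquad d_k(x,w^S)\ge r_0-d_k(x,w)\ \mbox{ if }k\in S.
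\end{equation}
In particular $(x,w^S)\in\St$ whenever $(x,w)\in\St$ and $S\subseteq K(x,w)$.

Let $f$ be continuous, Lipschitz in $x$ uniformly in the controls, and bounded by $M$. We solve \eqref{eq:dyn} by gluing, as in \cite[Section 2]{BMZ}. Given $(x,w)\in\St$ and the controls, let $X^0$ be the solution with the mode frozen at $w$, and put
\[
\tau_i=\inf\{t\ge0\ |\ d_i(X^0(t),w)<0\},\qquad\tau=\min_i\tau_i .
\]
We set $(X,W)=(X^0,w)$ in $[0,\tau]$. If $\tau<+\infty$, the relays in $S=\{i\ |\ \tau_i=\tau\}$ switch, and the construction restarts from $(X^0(\tau),w^S)$ to define the trajectory for $t>\tau$. The new mode may make other relays switch at the same instant. By \eqref{eq:gap}, two switches of the same relay are at least $r_0/M$ apart. Hence the trajectory is defined for all times, it stays in $\St$, and $W$ is left-continuous. The construction gives the following properties.

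\begin{itemize}
\item[(P1)] The trajectory in $[0,t]$ depends only on the controls in $[0,t]$. Moreover, $(X,W)(t+\cdot)$ is the trajectory from $(X(t),W(t))$ with the shifted controls.
\item[(P2)] Given $(x_0,w)\in\St$, there is $t_0>0$ such that, along any trajectory from $(x,w)$ with $|x-x_0|\le t_0$, only relays in $K(x_0,w)$ can switch in $[0,t_0]$, each of them at most once.
\end{itemize}

\section{The switching game and the barrier condition}\label{sec:game}

The following hypotheses are in force throughout the paper.

\medskip
{\it Main Assumptions}
\begin{itemize}
\item $A,B$ are compact metric spaces, and ${\cal A},{\cal B}$ are the sets of measurable functions from $[0,+\infty[$ to $A,B$.
\item $\Gamma$ is the set of maps $\gamma:{\cal B}\to{\cal A}$ such that, for every $t$, controls which agree a.e. in $[0,t]$ have images which agree a.e. in $[0,t]$. The set $\Xi$ is defined symmetrically.
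\item $f:\R^n\times Q\times A\times B\to\R^n$ and $\ell:\R^n\times Q\times A\times B\to\R$ are continuous. For some $M,L\ge1$, they are bounded by $M$ and $L$-Lipschitz in $x$. The discount factor is $\lambda>0$.
\end{itemize}

The Hamiltonians are
\[
\begin{aligned}
UH(x,w,p)&=\min_{b\in B}\max_{a\in A}\{-f(x,w,a,b)\cdot p-\ell(x,w,a,b)\},\\
LH(x,w,p)&=\max_{a\in A}\min_{b\in B}\{-f(x,w,a,b)\cdot p-\ell(x,w,a,b)\},
\end{aligned}
\]
and $UH^0,LH^0$ denote the same expressions with $\ell=0$.

We split $\{1,\dots,N\}$ into three disjoint, possibly empty, sets: the relays $I_A$ of the minimizer, the relays $I_B$ of the maximizer, and the automatic relays $I_0$. The controllability hypothesis is the following.

\begin{itemize}
\item[(C)] For every $(x,w)\in\St$ and every choice of signs $\varsigma\in Q$, writing $K=K(x,w)$:
\begin{itemize}
\item there is $a\in A$ with $\varsigma_if_i(x,w^S,a,b)>0$ for all $i\in K\cap I_A$, $b\in B$, $S\subseteq K\setminus I_A$;
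\item there is $b\in B$ with $\varsigma_if_i(x,w^S,a,b)>0$ for all $i\in K\cap I_B$, $a\in A$, $S\subseteq K\setminus I_B$;
\item $f(x,w,a,b)\cdot\n_i<0$ for all $i\in K\cap I_0$, $a\in A$, $b\in B$.
\end{itemize}
\end{itemize}

So each player decides whether to cross his own thresholds, whatever the other control is and whichever other relays switch.

We call $(a,b)$ a \emph{barrier pair} for $(x,w,p)$ if the three numbers
\begin{equation}\label{eq:three}
UH^0(x,w,p),\qquad \max_{a'\in A}\{-f(x,w,a',b)\cdot p\},\qquad -f(x,w,a,b)\cdot p
\end{equation}
vanish, and an \emph{$\eps$-barrier pair} if they belong to $[-\eps,\eps]$. In the language of \cite{Isaacs}, a barrier pair is an optimal pair of controls on a semipermeable surface element with normal $p$. Let
\[
\nu_i=-\n_i\ \ (i\in I_A),\qquad\nu_i=\n_i\ \ (i\in I_B),\qquad\nu_i=0\ \ (i\in I_0),\qquad p_w(P)=\sum_{k=1}^NP_k\nu_k .
\]
The barrier condition for $UH$ is the following.

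\begin{itemize}
\item[(B)] Let $(x,w)\in\St$, let $P\in[0,1]^N$ vanish outside $K(x,w)$, and let $(a,b)$ be a barrier pair for $(x,w,p_w(P))$. Then $f(x,w,a,b)\cdot\n_i>0$ for every $i\in I_A\cup I_B$ with $P_i=1$.
\end{itemize}

Under (C), this is a restriction only if $K(x,w)$ meets both $I_A$ and $I_B$. Indeed, otherwise $UH^0(x,w,p_w(P))\ne0$ whenever $p_w(P)\neq0$.

The barrier condition for $LH$ is obtained by replacing the first two numbers in \eqref{eq:three} with $LH^0(x,w,p)$ and $\min_{b'}\{-f(x,w,a,b')\cdot p\}$. Interchanging the players and changing the sign of $\ell$ turns $-\overline V$ into a lower value, and every statement about $LH$ into the corresponding one about $UH$. We therefore give the proofs for $\underline V$. Unless otherwise stated, $H=UH$, $H^0=UH^0$, and (B) refers to $UH$.

\begin{Lemma}\label{lem:eps}
Assume (C) and (B), and let ${\cal K}\subset\R^n$ be compact. There is $0<\eps\le\min\{1,r_0\}$ such that, for all $(x,w)\in\St$ with $x\in{\cal K}$, writing $K_\eps=K_\eps(x,w)$:

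a) for every $i\in K_\eps\setminus I_B$ there is $a\in A$ such that, for all $b\in B$,
\[
f(x,w,a,b)\cdot\n_i\le-\eps,\qquad f(x,w,a,b)\cdot\n_k\ge0\quad\forall k\in(K_\eps\cap I_A)\setminus\{i\},
\]
and the same holds with the players interchanged;

b) the conclusion of (B) holds for all $P\in[0,1]^N$ vanishing outside $K_\eps$ and all $\eps$-barrier pairs for $(x,w,p_w(P))$.
\end{Lemma}

{\it Proof.} Suppose that there are violations at points $x_j\in{\cal K}$ with $\eps_j\to0$. Along a subsequence, $x_j\to x$, while $w$, $i$ and $K_{\eps_j}(x_j,w)$ are constant. The last set is then contained in $K(x,w)$. The inequalities in (C) are strict and the control sets are compact, so a control given by (C) at $(x,w)$ satisfies a) at $x_j$ for large $j$. If b) fails for $(P^j,a_j,b_j)$, then any limit point violates (B) at $(x,w)$, because the numbers \eqref{eq:three} are continuous. \cvd

We say that (C) and (B) hold \emph{uniformly} if, in addition, a) and b) are true with one $\eps$ for all $(x,w)\in\St$. This is the case, for instance, when $f$ does not depend on $x$.

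We will differentiate Hamiltonians along segments by means of the following elementary envelope formula.

\begin{Lemma}\label{lem:envelope}
Let $c,e:A\times B\to\R$ be continuous, and $G(s)=\min_b\max_a\{c(a,b)+se(a,b)\}$. Call $(a,b)$ optimal at $s$ if
\[
G(s)=\max_{a'}\{c(a',b)+se(a',b)\}=c(a,b)+se(a,b).
\]
Then $G$ is Lipschitz. If $G'(s)$ exists, there are pairs $(a^\pm,b)$, optimal at $s$, with $e(a^-,b)\le G'(s)\le e(a^+,b)$.
\end{Lemma}

{\it Proof.} The Lipschitz constant is at most $\max|e|$. Let $b$ realize the minimum at $s$, and let $a_t$ maximize $c(\cdot,b)+(s+t)e(\cdot,b)$. Then $G(s+t)\le G(s)+te(a_t,b)$. Divide by $t$, and take as $a^\pm$ limit points of $a_t$ for $t\to0^\pm$. \cvd

We speak of \emph{one relay per player} when $N=2$, $I_A=\{1\}$, $I_B=\{2\}$. In this case a corner is a state $(x,w)$ with $K(x,w)=\{1,2\}$, and there we put
\begin{equation}\label{eq:h}
p_s=-(1-s)\n_1+s\n_2,\qquad h(s)=H^0(x,w,p_s),\qquad 0\le s\le1 .
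\end{equation}
Under (C) we have $h(0)>0>h(1)$. Barrier pairs for $p_s$ exist exactly at the zeros of $h$, and they satisfy $(1-s)f\cdot\n_1=sf\cdot\n_2$. Hence $f\cdot\n_1$ and $f\cdot\n_2$ have the same sign, and (B) asks that this sign be positive. If the barrier pair at a zero $s$ is unique and $h'(s)$ exists, Lemma \ref{lem:envelope} gives
\begin{equation}\label{eq:slope}
h'(s)=-f(x,w,a,b)\cdot(\n_1+\n_2),
\end{equation}
so that the requirement at that zero is just $h'(s)<0$.

\begin{Proposition}\label{prop:automatic}
In each of the following cases, (C) implies (B) for both $UH$ and $LH$.

i) $A=\prod_{i\in I_A}A_i$, $B=\prod_{i\in I_B}B_i$, and for $i\in I_A\cup I_B$ the component $f_i$ depends on the controls only through the $i$-th factor.

ii) There is one relay per player, $A$ and $B$ are closed Euclidean unit balls, and $f=F(x,w)a+G(x,w)b$ for some matrices $F,G$.
\end{Proposition}

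{\it Proof.} i) We have $-f\cdot p_w(P)=\sum_{I_A}P_if\cdot\n_i-\sum_{I_B}P_if\cdot\n_i$, and the terms are optimized independently. So a barrier pair maximizes $f\cdot\n_i$ whenever $i\in I_A\cup I_B$ and $P_i>0$. This maximum is positive by (C).

ii) The two Hamiltonians have the same barrier pairs, and $h(s)=|F^Tp_s|-|G^Tp_s|$. The polynomial $q(s)=|F^Tp_s|^2-|G^Tp_s|^2$ has degree at most two, and $q(0)>0>q(1)$. So it has exactly one zero $s_0$ in $]0,1[$, and $q'(s_0)<0$. It follows that $|F^Tp_{s_0}|=|G^Tp_{s_0}|\ne0$. Hence the barrier pair is unique and $h'(s_0)<0$, and \eqref{eq:slope} applies. \cvd

Case i) includes the dynamics of \cite{BMZ}, for which (C) is the controllability hypothesis made there. It also lets every component of $f$ depend on the whole state and on all the relays.

\section{DPP and the HJI system}\label{sec:DPP}

We consider the system, for $w\in Q$,
\begin{equation}\label{eq:system}
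\left\{
\begin{array}{ll}
\lambda u(x,w)+H(x,w,\nabla u(x,w))=0&\mbox{in }\Omega_w,\\[2pt]
u(x,w)=u(x,w^S)\ \mbox{ for some }\emptyset\ne S\subseteq K(x,w)&\mbox{on }\partial\Omega_w .
\end{array}\right.
\end{equation}
An upper semicontinuous $u:\St\to\R$ is a \emph{subsolution} if, whenever $\varphi$ is $C^1$ near $x\in\overline\Omega_w$ and $u(\cdot,w)-\varphi$ has a local maximum at $x$ relative to $\overline\Omega_w$,
\begin{equation}\label{eq:sub}
\begin{array}{l}
\mbox{either}\quad\lambda u(x,w)+H(x,w,\nabla\varphi(x))\le0,\\[2pt]
\mbox{or}\quad u(x,w)\le u(x,w^S)\ \mbox{ for some }\emptyset\ne S\subseteq K(x,w).
\end{array}
\end{equation}
We call the second line the \emph{switching alternative}. \emph{Supersolutions} are lower semicontinuous, and are defined with minima and with both inequalities reversed. A bounded $u$ is a \emph{solution} if its upper envelope $u^*$ is a subsolution and its lower envelope $u_*$ is a supersolution. Envelopes are taken in each closed sector separately.

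\begin{Remark}\label{rem:definition}\rm
In the setting of \cite{BMZ}, this agrees with the definition used there except at the corners, where it asks less. So our uniqueness class contains the one of \cite{BMZ}.

The weaker form is needed for existence. The arXiv version of \cite{BMZ} also requires the first line of \eqref{eq:sub} at a corner where $u(x,w^2)<u(x,w)<u(x,w^1)$. Take $f=(a,b)$ with $a,b\in[-1,1]$, and $\ell=1+(w_2-w_1)/2$. In the mode $w=(1,1)$ the value is identically $1/\lambda$, and those two strict inequalities hold at the corner. However, the test function $\varphi=d_1$ gives $\lambda\underline V+H=1>0$ there.
\end{Remark}

\begin{Proposition}\label{prop:solution}
The functions $\underline V$ and $\overline V$ are bounded by $M/\lambda$. They are solutions of \eqref{eq:system} with $H=UH$ and $H=LH$, respectively.
\end{Proposition}

{\it Proof.} The bound is clear. For $V=\underline V$ and $t>0$ we have the dynamic programming principle (DPP)
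\begin{equation}\label{eq:DPP}
V(x,w)=\inf_{\gamma\in\Gamma}\sup_{\beta\in{\cal B}}\Big\{\int_0^te^{-\lambda s}\ell(X,W,\gamma[\beta],\beta)\,ds+e^{-\lambda t}V(X(t),W(t))\Big\}.
\end{equation}
The usual proof \cite[Chapter VIII]{BCD} needs only (P1). For ``$\le$'', one follows $\gamma$ up to time $t$, and then an almost optimal strategy for the state reached. For ``$\ge$'', one observes that fixing $\beta$ in $[0,t]$ turns $\gamma$ into a strategy for the game starting at $(X(t),W(t))$.

Let $V^*(\cdot,w)-\varphi$ have a local maximum, equal to $0$, at $x_0$, and suppose that both lines of \eqref{eq:sub} fail. Since $B$ is compact and $V^*$ is upper semicontinuous, there are $c>0$, a ball ${\cal U}$ centered at $x_0$ and a Borel map $b\mapsto a(b)$ with finitely many values such that, for $x\in{\cal U}$,
\[
\lambda\varphi(x)-f(x,w,a(b),b)\cdot\nabla\varphi(x)-\ell(x,w,a(b),b)\ge c\qquad\forall b\in B,
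\]
and, wherever the left-hand sides are defined,
\[
V(x,w)\le\varphi(x),\qquad V(x,w^S)\le\varphi(x_0)-2c\quad\mbox{for }\emptyset\ne S\subseteq K(x_0,w).
\]
Fix a small $t>0$, take $x\in\overline\Omega_w$ with $|x-x_0|\le t$, and use the strategy $\gamma[\beta](s)=a(\beta(s))$. If $W(t)=w$, then by (P2) there was no switch before $t$. Integrating the derivative of $e^{-\lambda s}\varphi(X(s))$, we see that the braces in \eqref{eq:DPP} are at most $\varphi(x)-cte^{-\lambda t}$. If $W(t)\ne w$, they are at most $Mt+e^{-\lambda t}(\varphi(x_0)-2c)\le\varphi(x_0)-c$. Hence
\[
V(x,w)\le\max\{\varphi(x)-cte^{-\lambda t},\ \varphi(x_0)-c\}
\]
for all such $x$, which contradicts $V^*(x_0,w)=\varphi(x_0)$.

If the supersolution property fails for $V_*$, there is one $b\in B$ with $\lambda\varphi-f\cdot\nabla\varphi-\ell\le-c$ near $x_0$ for all $a$. Playing this constant control against every $\gamma$, the same argument gives $V(x,w)\ge\min\{\varphi(x)+cte^{-\lambda t},\varphi(x_0)+c\}$ near $x_0$, again a contradiction. \cvd

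We fix some auxiliary functions. Let $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $\chi\in C^1(\R;[0,1])$ be equal to $1$ in $]-\infty,1/4]$ and to $0$ in $[1/2,+\infty[$, with $|\chi'|\le8$. For $\sigma,t>0$ let
\[
\pi_\sigma(t)=\big((\sigma/t-1)^+\big)^2 .
\]
This penalty is $C^1$ and nonincreasing, it vanishes for $t\ge\sigma$, and it tends to $+\infty$ as $t\to0^+$.

\begin{Lemma}\label{lem:bound}
Bounded subsolutions satisfy $\lambda u\le\sup\ell$, and bounded supersolutions satisfy $\lambda v\ge\inf\ell$.
\end{Lemma}

{\it Proof.} For $\eta>0$, let $(x,w)$ maximize $u-\eta\langle x\rangle-\eta\sum_k\chi(d_k/r_0)$ over $\St$. Passing from $w$ to $w^S$, with $\emptyset\ne S\subseteq K(x,w)$, lowers the sum by $|S|$. So the switching alternative would contradict maximality. Hence $\lambda u(x,w)\le\sup\ell+\eta M(1+8N/r_0)$, and we let $\eta\to0$. The second bound is symmetric. \cvd

\section{The comparison estimate}\label{sec:comparison}

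In this section we assume (C) and (B). We fix a subsolution $u$, a supersolution $v$, and $m>0$ with $\lambda|u|,\lambda|v|\le m$. Given $R_0>0$, we take $\eps$ from Lemma \ref{lem:eps} for the ball $\{|x|\le R_0+2\}$, and we set
\begin{equation}\label{eq:constants}
\kappa=\frac{\eps}{6NM},\qquad\mu_0=\frac{4(M+m)}{\eps},\qquad C_1=\max\Big\{\frac3\kappa,\,9\mu_0\Big\},\qquad C_2=(1+2C_1)^{2N}.
\end{equation}
We will use the truncated Hamiltonian $\widehat H=\max\{-m,\min\{H,m\}\}$. Since $\lambda|u|,\lambda|v|\le m$, the inequality $\lambda u+H\le0$ implies $\lambda u+\widehat H\le0$, and $\lambda v+H\ge0$ implies $\lambda v+\widehat H\ge0$. Moreover,
\begin{equation}\label{eq:Hlip}
|\widehat H(x,w,p)-\widehat H(y,w,p')|\le L|x-y|(1+|p|)+M|p-p'| .
\end{equation}

The barrier condition enters only through the next lemma.

\begin{Lemma}\label{lem:monotone}
Let $(x,w)\in\St$ with $|x|\le R_0+2$. Let $p=\mu(p_w(P)+q)$, where $\mu\ge\mu_0$, $|q|\le3N\kappa$, and $P\in[0,1]^N$ vanishes outside $K_\eps(x,w)$. Let $t_k\ge0$, with $t_k=0$ unless $P_k=1$. Then
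\[
\widehat H\Big(x,w,p+\sum_{k\in I_B}t_k\nu_k\Big)\le\widehat H(x,w,p)\le\widehat H\Big(x,w,p+\sum_{k\in I_A}t_k\nu_k\Big).
\]
\end{Lemma}

{\it Proof.} For $s\ge0$ put
\[
p(s)=p+\sum_{k\in I_A}\min\{s,t_k\}\nu_k,\qquad G(s)=H(x,w,p(s)),\qquad I(s)=\{k\in I_A\ |\ t_k>s\}.
\]
We can write $p(s)=(\mu+s)p_w(P^s)+\mu q$, where $P^s\in[0,1]^N$ vanishes outside $K_\eps(x,w)$ and $P^s_k=1$ for $k\in I(s)$.

Suppose that $|G(s)|<m$, and let $(a,b)$ be optimal for $H(x,w,p(s))$ in the sense of Lemma \ref{lem:envelope}. Drop the terms containing $\ell$ and $\mu q$, and divide by $\mu+s$. We find that the numbers \eqref{eq:three}, computed for $p_w(P^s)$, have absolute value at most
\[
\frac{m+M+3N\kappa M\mu}{\mu+s}\le\frac\eps4+\frac\eps2 .
\]
By Lemma \ref{lem:eps} b), $-f(x,w,a,b)\cdot\nu_k=f(x,w,a,b)\cdot\n_k>0$ for all $k\in I(s)$. The path $p(\cdot)$ is piecewise affine, with derivative $\sum_{k\in I(s)}\nu_k$. So Lemma \ref{lem:envelope} gives $G'\ge0$ a.e. in $\{|G|<m\}$. The truncation of $G$ is therefore nondecreasing, which is the second inequality. For the first one we use $I_B$ in place of $I_A$. Then $-f\cdot\nu_k=-f\cdot\n_k<0$, and the truncation is nonincreasing. \cvd

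The next lemma says that a player who is close to one of his thresholds, or to an automatic one, can cause a switch at a small cost while protecting his other relays.

\begin{Lemma}\label{lem:force}
Let $(x,w)\in\St$, $|x|\le R_0+1$, $0<C_1s\le\eps$ and $d_i(x,w)\le s$.

a) Let $i\notin I_B$ and $E\subseteq I_A\setminus\{i\}$, with $d_k(x,w)>0$ for $k\in E$. Then there are $x'\in\overline\Omega_w$ and $\emptyset\ne S\subseteq K(x',w)$ such that
\[
|x'-x|\le C_1s,\qquad d_k(x',w)>0\ \ \forall k\in E,\qquad u(x,w)\le u(x',w^S)+C_1s .
\]

b) The same holds with $I_A$ and $I_B$ interchanged, and with the last inequality replaced by $v(x,w)\ge v(x',w^S)-C_1s$.
\end{Lemma}

{\it Proof.} Take $0<\sigma\le\eps$ with $\sigma\le d_k(x,w)$ for $k\in E$, and define
\[
\zeta(y)=d_i(y,w)+\kappa\sqrt{|y-x|^2+s^2},\qquad
\varphi(y)=\frac{9\mu_0s^2}{3s-\zeta(y)}+\sum_{k\in E}\pi_\sigma(d_k(y,w))
\]
on the set ${\cal O}=\{y\in\overline\Omega_w\ |\ \zeta(y)<3s,\ d_k(y,w)>0\ \forall k\in E\}$. This set is relatively open in $\overline\Omega_w$. Its points satisfy $|y-x|\le3s/\kappa\le C_1s$ and $d_i(y,w)\le3s\le\eps$. Since $\zeta(x)\le2s$, we have $x\in{\cal O}$ and $\varphi(x)\le9\mu_0s\le C_1s$.

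The function $\varphi$ is nonnegative and blows up at the relative boundary of ${\cal O}$. So $u(\cdot,w)-\varphi$ attains its maximum at some $x'\in{\cal O}$, and $u(x,w)\le u(x',w)+C_1s$. Moreover,
\[
\nabla\varphi(x')=\mu(\n_i+q)-\sum_{k\in E}t_k\n_k,\qquad\mu\ge\mu_0,\quad|q|\le\kappa,\quad t_k\ge0,
\]
and $t_k>0$ only for $k\in K_\eps(x',w)$. The control $a$ of Lemma \ref{lem:eps} a) gives
\[
H(x',w,\nabla\varphi(x'))\ge\mu(\eps-M\kappa)-M\ge\mu_0\eps/2-M>m .
\]
Hence the switching alternative holds at $x'$, which proves a). For b) we minimize $v(\cdot,w)+\varphi$. The control $b$ of Lemma \ref{lem:eps} a) gives $H(x',w,-\nabla\varphi(x'))<-m$, and we conclude in the same way. \cvd

We now bring two nearby points to a common mode after one of them has switched. Let
\[
\begin{aligned}
\Omega^A_w&=\{x\in\overline\Omega_w\ |\ d_k(x,w)>0\ \ \forall k\in I_A\},\\
\Omega^B_w&=\{x\in\overline\Omega_w\ |\ d_k(x,w)>0\ \ \forall k\in I_B\}.
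\end{aligned}
\]

\begin{Lemma}\label{lem:chain}
Let $x\in\Omega^A_w$, $y\in\Omega^B_w$, $|x|\le R_0$, $|x-y|\le R$ and $0<C_2R\le\eps/(16N)$. Suppose that the switching alternative holds for $u$ at $(x,w)$, or for $v$ at $(y,w)$. Then there are $S\ne\emptyset$, $x'\in\Omega^A_{w^S}$ and $y'\in\Omega^B_{w^S}$ such that
\[
|x'-x|,\,|y'-x|\le C_2R,\qquad d_k(x,w)\le C_2R\quad\forall k\in S,
\]
\[
u(x,w)-v(y,w)\le u(x',w^S)-v(y',w^S)+C_2R .
\]
\end{Lemma}

{\it Proof.} Call $(x',S,y',T)$ a configuration of size $s$ if:
\begin{itemize}
\item[1)] $(x',w^S),(y',w^T)\in\St$, $\ S\cup T\ne\emptyset$, $\ S\cap I_A\subseteq T$, $\ T\cap I_B\subseteq S$;
\item[2)] $d_k(x',w)>0$ for $k\in I_A\setminus T$, and $d_k(y',w)>0$ for $k\in I_B\setminus S$;
\item[3)] $|x'-x|,|y'-x|\le s$, and $d_k(x,w)\le s$ for $k\in S\cup T$;
\item[4)] $u(x,w)-v(y,w)\le u(x',w^S)-v(y',w^T)+s$.
\end{itemize}
We have $K(x,w)\cap I_A=K(y,w)\cap I_B=\emptyset$. So the hypothesis provides a configuration of size $R$, of the form $(x,S,y,\emptyset)$ or $(x,\emptyset,y,T)$.

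Consider a configuration of size $s$ with $S\ne T$ and $s':=(1+2C_1)s\le C_2R$. We construct one of size $s'$ in which $|S|+|T|$ is larger. Suppose that there is $i\in T\setminus S$. By 1), $i\notin I_B$, and the set $E=I_A\setminus T$ is disjoint from $S$. By 3), $d_i(x',w^S)=d_i(x',w)\le2s$. We apply Lemma \ref{lem:force} a) at $(x',w^S)$, with $2s$ in place of $s$. It gives a point $x''$ and a set $\emptyset\ne S'\subseteq K(x'',w^S)$, disjoint from $E$, with
\[
|x''-x|\le s',\qquad u(x',w^S)\le u\big(x'',(w^S)^{S'}\big)+2C_1s .
\]
For $k\in S$, \eqref{eq:gap} gives $d_k(x'',w^S)\ge r_0-2s'>0$. Hence $S'\cap S=\emptyset$ and $(w^S)^{S'}=w^{S\cup S'}$. For $k\in S'$ we then have $d_k(x'',w)=0$, so that $d_k(x,w)\le s'$. Therefore $(x'',S\cup S',y',T)$ is a configuration of size $s'$. If instead there is $i\in S\setminus T$, we move $y'$ in the same way by Lemma \ref{lem:force} b), with $E=I_B\setminus S$.

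Since $|S|+|T|\le2N$, in fewer than $2N$ steps we reach a configuration of size at most $C_2R$ with $S=T$. For $k\in S$, both $d_k(x',w^S)$ and $d_k(y',w^S)$ are at least $r_0-2C_2R>0$. Together with 2), this gives $x'\in\Omega^A_{w^S}$ and $y'\in\Omega^B_{w^S}$. \cvd

\begin{Theorem}\label{thm:comparison}
Assume the Main Assumptions, (C) and (B). Let $u$ be a subsolution and $v$ a supersolution of \eqref{eq:system}, with $\lambda|u|,\lambda|v|\le m$. For every $\eta\in]0,1]$ there are $C>0$ and $\theta\in]0,1]$ such that
\begin{equation}\label{eq:estimate}
u(x,w)-v(y,w)\le C|x-y|^\theta+\eta\Big(\langle x\rangle+\frac M\lambda\Big)\qquad\forall w\in Q,\ x\in\Omega^A_w,\ y\in\Omega^B_w .
\end{equation}
In particular, $u(\cdot,w)\le v(\cdot,w)$ in $\Omega_w$. If (C) and (B) hold uniformly, then \eqref{eq:estimate} holds with $\eta=0$ and $\theta=\min\{1,\lambda/C_0\}$, where $C_0$ depends only on $N,M,L,m,\eps$.
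\end{Theorem}

{\it Proof.} We use the constants \eqref{eq:constants} with $R_0=2m/(\lambda\eta)$.

{\it First step: the test function.} Let $g(s)=\int_{-\infty}^s\min\{1,(t+2)^+\}\,dt$. Then $g\in C^1(\R)$ and
\[
0\le g'\le1,\qquad g'(s)=1\ \mbox{ for }s\ge-1,\qquad0\le g(s)\le|s|+\tfrac32,\qquad0\le g(s)-sg'(s)\le\tfrac32 .
\]
Put $\chi_k(x,w)=\chi(d_k(x,w)/\eps)$ and
\[
\omega(x,w)=\exp\Big(C_3\sum_{k=1}^N\chi_k(x,w)\Big)\ge1,\qquad\mbox{where } e^{C_3/2}=\frac{24NC_2}{\kappa}.
\]
For $\delta>0$ and $z\in\R^n$, write $R=\sqrt{|z|^2+\delta^2}$ and define
\[
\psi(x,z,w)=\omega(x,w)\,\kappa R\,\Big(1+\sum_{k=1}^N\chi_k(x,w)\,g\Big(\frac{\nu_k\cdot z}{\kappa R}\Big)\Big).
\]
The properties of $g$ give
\begin{equation}\label{eq:psi}
\kappa\omega R\le\psi\le4N\omega R,
\end{equation}
\begin{equation}\label{eq:gradpsi}
\nabla_z\psi=\omega\,(p_w(P)+q),\qquad P_k=\chi_k\,g'\Big(\frac{\nu_k\cdot z}{\kappa R}\Big)\in[0,1],\qquad|q|\le3N\kappa .
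\end{equation}
Indeed, $q=\kappa\frac zR\big(1+\sum_k\chi_k(g(s_k)-s_kg'(s_k))\big)$ with $s_k=\nu_k\cdot z/(\kappa R)$. We also have $|\nabla_z\psi|\le4N\omega$ and $|\nabla_x\psi|\le8N(C_3\psi+3\omega R)/\eps$. By \eqref{eq:psi}, there is then $C_0=C_0(N,M,L,m,\eps)$ such that
\begin{equation}\label{eq:C0}
M|\nabla_x\psi|+LR\,(1+|\nabla_z\psi|)\le C_0\psi .
\end{equation}
Let $\theta=\min\{1,\lambda/C_0\}$. Choose $\Lambda$, independent of $\delta$, so large that
\begin{equation}\label{eq:Lambda}
\Lambda\theta\ge\mu_0,\qquad\Lambda(1-2^{-\theta})\ge1+\frac{2C_2}\kappa,\qquad\Lambda\Big(\frac{\kappa\eps}{16NC_2}\Big)^\theta\ge\frac{2m}\lambda .
\end{equation}
For $w\in Q$, $x\in\Omega^A_w$ and $y\in\Omega^B_w$, define
\[
\Phi(x,y,w)=u(x,w)-v(y,w)-\Lambda\psi(x,x-y,w)^\theta-\eta\langle x\rangle .
\]
It is enough to prove that $\sup\Phi\le M\eta/\lambda$. Letting $\delta\to0$ then gives \eqref{eq:estimate}, with $C=\Lambda(4Ne^{NC_3})^\theta$. In the uniform case, $\eps$, $C$ and $\theta$ do not depend on $\eta$, and we may also let $\eta\to0$.

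Suppose that $\sup\Phi>M\eta/\lambda$, and put
\[
\Phi_\sigma(x,y,w)=\Phi(x,y,w)-\sum_{k\in I_A}\pi_\sigma(d_k(x,w))-\sum_{k\in I_B}\pi_\sigma(d_k(y,w)).
\]
This function is upper semicontinuous with compact superlevel sets, and $\max\Phi_\sigma\to\sup\Phi$ as $\sigma\to0$. Fix $\sigma\le\kappa\delta$ so small that a maximum point $(x,y,w)$ of $\Phi_\sigma$ satisfies
\begin{equation}\label{eq:almostmax}
\Phi(x,y,w)>\max\{M\eta/\lambda,\ \sup\Phi-(\kappa\delta)^\theta\}.
\end{equation}
From now on $z=x-y$, and $R,\omega,\psi,P$ are evaluated at this point. Since $\Lambda\psi^\theta+\eta\langle x\rangle\le2m/\lambda$, we get from \eqref{eq:psi} and \eqref{eq:Lambda}
\begin{equation}\label{eq:small}
|x|\le R_0,\qquad\psi\le1,\qquad C_2R\le\frac{\eps}{16N}.
\end{equation}

{\it Second step: the switching alternatives fail.} Suppose that one of them holds, for $u$ at $(x,w)$ or for $v$ at $(y,w)$. Take $S,x',y'$ from Lemma \ref{lem:chain}. For $k\in S$ we have $d_k(x,w)\le\eps/4$ and $d_k(x',w^S)\ge r_0-2C_2R\ge\eps/2$, so that $\chi_k(x,w)=1$ and $\chi_k(x',w^S)=0$. For $k\notin S$ we have $|\chi_k(x',w^S)-\chi_k(x,w)|\le8C_2R/\eps\le1/(2N)$. Hence $\omega(x',w^S)\le e^{-C_3/2}\omega$. Since $\sqrt{|x'-y'|^2+\delta^2}\le3C_2R$, \eqref{eq:psi} gives
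\[
\psi(x',x'-y',w^S)\le12NC_2e^{-C_3/2}\omega R=\tfrac12\kappa\omega R\le\tfrac12\psi .
\]
Using $R\le\psi/\kappa\le\psi^\theta/\kappa$ and \eqref{eq:Lambda}, we obtain
\[
\Phi(x',y',w^S)-\Phi(x,y,w)\ge\Lambda(1-2^{-\theta})\psi^\theta-2C_2R\ge\psi^\theta\ge(\kappa\delta)^\theta,
\]
which contradicts \eqref{eq:almostmax}.

{\it Third step: the equations.} By the second step, the differential inequalities hold at both points. Put
\[
\mu_1=\Lambda\theta\psi^{\theta-1}\ge\mu_0\ge1,\qquad p=\mu_1\nabla_z\psi,
\]
and let $t_k=-\pi_\sigma'(d_k(x,w))$ for $k\in I_A$, $t_k=-\pi'_\sigma(d_k(y,w))$ for $k\in I_B$. By \eqref{eq:Hlip},
\begin{equation}\label{eq:two}
\begin{aligned}
\lambda u(x,w)+\widehat H\Big(x,w,p+\sum_{k\in I_A}t_k\nu_k\Big)&\le M\mu_1|\nabla_x\psi|+M\eta,\\
\lambda v(y,w)+\widehat H\Big(y,w,p+\sum_{k\in I_B}t_k\nu_k\Big)&\ge0 .
\end{aligned}
\end{equation}

We check that Lemma \ref{lem:monotone} applies both at $(x,w)$ and at $(y,w)$, with $\mu=\mu_1\omega$ and with $P,q$ as in \eqref{eq:gradpsi}. If $P_k>0$, then $d_k(x,w)\le\eps/2$, and $d_k(y,w)\le\eps$ by \eqref{eq:small}. Now let $t_k>0$. If $k\in I_A$, then $d_k(x,w)<\sigma$ and $\nu_k\cdot z=d_k(y,w)-d_k(x,w)\ge-\sigma$. If $k\in I_B$, then $d_k(y,w)<\sigma$ and $\nu_k\cdot z=d_k(x,w)-d_k(y,w)\ge-\sigma$. Since $\sigma\le\kappa R$, in both cases $\nu_k\cdot z/(\kappa R)\ge-1$ and $d_k(x,w)\le2R\le\eps/4$. So $P_k=1$, as required.

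Therefore \eqref{eq:two} remains true when the two sums are deleted. Subtracting, and using \eqref{eq:Hlip} and \eqref{eq:C0}, we find
\[
\begin{aligned}
\lambda\big(u(x,w)-v(y,w)\big)&\le\mu_1\big(M|\nabla_x\psi|+LR(1+|\nabla_z\psi|)\big)+M\eta\\
&\le C_0\theta\Lambda\psi^\theta+M\eta\le\lambda\Lambda\psi^\theta+M\eta .
\end{aligned}
\]
Hence $\Phi(x,y,w)\le M\eta/\lambda$, which contradicts \eqref{eq:almostmax}. \cvd

\section{Continuity and uniqueness}\label{sec:main}

\begin{Theorem}\label{thm:main}
Assume the Main Assumptions, (C), and (B) for $UH$. Then:

i) $\underline V$ is continuous on $\St$, and it is the unique bounded continuous solution of \eqref{eq:system} with $H=UH$. Every bounded solution coincides with $\underline V$ in the open sectors.

ii) If $(x,w)\in\St$ and $i\in K(x,w)$, then
\begin{equation}\label{eq:faces}
\underline V(x,w)\le\underline V(x,w^i)\ \mbox{ if }i\notin I_B,\qquad\underline V(x,w)\ge\underline V(x,w^i)\ \mbox{ if }i\notin I_A .
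\end{equation}

iii) If (C) and (B) hold uniformly, then $\underline V(\cdot,w)$ is H\"older continuous in $\overline\Omega_w$, with exponent $\min\{1,\lambda/C_0\}$ and $C_0=C_0(N,M,L,\eps)$.

iv) If $UH=LH$, then $\underline V=\overline V$ on $\St$.

\noindent
If (B) holds for $LH$, the same statements are true for $\overline V$, with $H=LH$.
\end{Theorem}

{\it Proof.} Write $V=\underline V$.

{\it First step: the open sectors.} By Proposition \ref{prop:solution}, Theorem \ref{thm:comparison} applies to $V^*$ and $V_*$, with $m=M$. Since $\eta$ is arbitrary in \eqref{eq:estimate}, $V(\cdot,w)$ is uniformly continuous on bounded subsets of $\Omega_w$. Let $U(\cdot,w)$ be its continuous extension to $\overline\Omega_w$. In the uniform case, $U$ has the regularity stated in iii).

We have $V^*=V_*=U$ in the open sectors. Let $u$ be any bounded subsolution and $v$ any bounded supersolution. Apply \eqref{eq:estimate} to the pairs $(u,V_*)$ and $(V^*,v)$. Let one point tend to the other from inside $\Omega_w$, and then let $\eta\to0$. We get
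\begin{equation}\label{eq:sandwich}
u(\cdot,w)\le U(\cdot,w)\ \mbox{ in }\Omega^A_w,\qquad v(\cdot,w)\ge U(\cdot,w)\ \mbox{ in }\Omega^B_w .
\end{equation}

{\it Second step: $U$ satisfies \eqref{eq:faces}.} Let $K(x,w)=\{i\}$ with $i\notin I_B$. Apply Lemma \ref{lem:force} a) to $V^*$ at $x+s\n_i$, with $E=\emptyset$. For small $s>0$, necessarily $S=\{i\}$ and $x'\in\Omega_{w^i}$. Thus $U(x+s\n_i,w)\le U(x',w^i)+C_1s$, and $s\to0$ gives $U(x,w)\le U(x,w^i)$. By continuity this holds on the whole $i$-th face. The other inequality follows from Lemma \ref{lem:force} b). Switching one relay at a time, we obtain for $S\subseteq K(x,w)$
\begin{equation}\label{eq:iterated}
U(x,w^S)\le U(x,w)\ \mbox{ if }S\cap I_A=\emptyset,\qquad U(x,w^S)\ge U(x,w)\ \mbox{ if }S\cap I_B=\emptyset .
\end{equation}

{\it Third step: $V=U$ on $\St$.} Fix $(x,w)\in\St$ and let $K=K(x,w)$. Let the minimizer use the constant control given by (C) with $\varsigma=w$. Near $x$, in every mode $w^S$ with $S\subseteq K\setminus I_A$, this control makes $d_i$ strictly increasing for all $i\in K\cap I_A$, whatever $\beta$ is. By (P2) and induction on the switches, no relay in $I_A$ switches during a short time independent of $\beta$. So, for small $t>0$, we have $W(t)=w^S$ with $S\subseteq K\setminus I_A$, and $X(t)\in\Omega^A_{w^S}$. By \eqref{eq:sandwich}, $V\le V^*\le U$ at this state. Letting $t\to0$ in \eqref{eq:DPP} and using \eqref{eq:iterated}, we get
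\[
V(x,w)\le\max_{S\subseteq K\setminus I_A}U(x,w^S)\le U(x,w).
\]
In the same way, the constant inward control of the maximizer, used against every $\gamma$, gives
\[
V(x,w)\ge\min_{S\subseteq K\setminus I_B}U(x,w^S)\ge U(x,w).
\]

Hence $V=U$. This proves the continuity of $V$, as well as ii) and iii). By \eqref{eq:sandwich}, every bounded solution equals $U$ in the open sectors, and on all of $\St$ if it is continuous. This proves i).

Finally, if $UH=LH$, then $\overline V$ solves the same system, so its envelopes satisfy \eqref{eq:sandwich}. The third step uses only constant controls. It therefore applies to the DPP for $\overline V$ too, and gives $\overline V=U$. \cvd

\begin{Remark}\rm
By Proposition \ref{prop:automatic} i), Theorem \ref{thm:main} covers both values of the game in \cite{BMZ}, now with a cost which need not be decoupled. At a corner, \eqref{eq:faces} gives $V(x,w^2)\le V(x,w^{\{1,2\}})\le V(x,w^1)$. These are the inequalities which are imposed on the competing solutions in the uniqueness theorem of \cite{BMZ}. Here they are a conclusion.
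\end{Remark}

\section{On the sharpness of the barrier condition}\label{sec:sharp}

In this section there is one relay per player. Recall that, under (C), the function $h$ in \eqref{eq:h} starts positive and ends negative. If it also changes sign in the opposite direction, then each player can trap the state in a wedge adjacent to the threshold of the opponent. The two wedges touch at the corner, and this produces a jump.

\begin{Proposition}\label{prop:jump}
Assume (C). Suppose that at a corner $(x_0,w)$ there are $s_1<s_2$ with $h(s_1)<0<h(s_2)$. Then there is a cost $\ell(x,w)$, bounded, Lipschitz and independent of the controls, such that for all large $\lambda$ every bounded solution of \eqref{eq:system} is discontinuous at $(x_0,w)$. In particular, so is $\underline V$.
\end{Proposition}

{\it Proof.} Write $d_i=d_i(\cdot,w)$ and $\n_i=\n_i(w)$. By (C), $0<s_1<s_2<1$. Put
\[
g_1=s_1d_2-(1-s_1)d_1,\qquad g_2=(1-s_2)d_1-s_2d_2,
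\]
so that $\nabla g_1=p_{s_1}$ and $\nabla g_2=-p_{s_2}$. In $\overline\Omega_w$ we have $g_1\le d_2$, $g_2\le d_1$, and $g_1+g_2=(s_1-s_2)(d_1+d_2)\le0$. So the wedges $\{g_1>0\}$ and $\{g_2>0\}$ of $\overline\Omega_w$ are disjoint, and both have $x_0$ in their closure. Define
\[
\ell(\cdot,w)=\min\{g_1^+,1\}-\min\{g_2^+,1\},\qquad\ell(\cdot,w^1)=1,\qquad\ell(\cdot,w^2)=-1,\qquad\ell(\cdot,w^{\{1,2\}})=0 .
\]
By the hypothesis and (C), there are $c\in]0,1[$ and $0<r<\min\{1,r_0\}$ such that, in the closed ball ${\cal U}$ of center $x_0$ and radius $r$,
\[
H^0(x,w^1,\n_2),\ H^0(x,w,\nabla g_1)\le-c,\qquad H^0(x,w^2,-\n_1),\ H^0(x,w,-\nabla g_2)\ge c .
\]
For $\lambda\ge1$ put
\[
E(x)=\exp\Big(\frac{\lambda(|x-x_0|^2-r^2)}{2Mr}\Big),\qquad\varrho(x)=\frac{c}{2\lambda^2}-\frac{3E(x)}\lambda .
\]
In ${\cal U}$ we have $M|\nabla E|\le\lambda E$, and hence $\lambda\varrho+M|\nabla\varrho|\le c/(2\lambda)$.

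Let $v$ be a bounded supersolution. We claim that, first for $(w',g)=(w^1,d_2)$ and then for $(w',g)=(w,g_1)$,
\begin{equation}\label{eq:lowerbarrier}
v(\cdot,w')\ge g/\lambda+\varrho\quad\mbox{in }D=\{x\in{\cal U}\cap\overline\Omega_{w'}\ |\ g(x)>0\}.
\end{equation}
In both cases $g\le\ell(\cdot,w')\le1$ in $D$. If \eqref{eq:lowerbarrier} fails, then for small $\sigma$ the function $v(\cdot,w')-g/\lambda-\varrho+\pi_\sigma(g)$ has a negative minimum over $D$, at some point $x$. We have $x\notin\partial{\cal U}$, because there $g/\lambda+\varrho\le-1/\lambda\le v$ by Lemma \ref{lem:bound}.

The switching alternative fails at $x$. Indeed, in the first case $K(x,w^1)=\emptyset$. In the second case $d_2(x)\ge g_1(x)>0$, so $K(x,w)\subseteq\{1\}$. If $d_1(x)=0$, the first case gives
\[
v(x,w)<g_1(x)/\lambda+\varrho(x)\le d_2(x)/\lambda+\varrho(x)\le v(x,w^1).
\]
Hence, with $t=-\pi'_\sigma(g(x))\ge0$,
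\[
\begin{aligned}
0&\le\lambda v(x,w')+H^0\big(x,w',(\lambda^{-1}+t)\nabla g+\nabla\varrho\big)-\ell(x,w')\\
&\le g+\lambda\varrho-\frac c\lambda+M|\nabla\varrho|-\ell(x,w')\le-\frac c{2\lambda}.
\end{aligned}
\]
This contradiction proves \eqref{eq:lowerbarrier}.

The same argument with reversed signs, first for $(w^2,d_1)$ and then for $(w,g_2)$, shows that bounded subsolutions satisfy $u(\cdot,w)\le-g_2/\lambda-\varrho$ in ${\cal U}\cap\overline\Omega_w\cap\{g_2>0\}$. So every bounded solution has oscillation at least $2\varrho(x_0)$ at $(x_0,w)$. Finally,
\[
\varrho(x_0)=\frac c{2\lambda^2}-\frac3\lambda e^{-\lambda r/(2M)}>0
\]
for large $\lambda$. \cvd

\begin{Theorem}\label{thm:sharp}
Let there be one relay per player, and let $f$ satisfy the Main Assumptions and (C). The following are equivalent.

i) $f$ satisfies (B) for $UH$.

ii) For every compact ${\cal K}\subset\R^n$ there is $\delta>0$ with the following property. Whenever $\tilde f,\ell,\lambda$ satisfy the Main Assumptions (with any constants), $\tilde f=f$ for $x\notin{\cal K}$, and $\|\tilde f-f\|_\infty\le\delta$, the lower value of the game with data $\tilde f,\ell,\lambda$ is continuous on $\St$.

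iii) The same as ii), with the conclusion that the system \eqref{eq:system} with data $\tilde f,\ell,\lambda$ and $H=UH$ has a bounded continuous solution.

\noindent
The same equivalence holds for $LH$ and the upper value.
\end{Theorem}

{\it Proof.} Let $f_j\to f$ uniformly, with $f_j=f$ for $x\notin{\cal K}$. The compactness argument of Lemma \ref{lem:eps} shows that $f_j$ satisfies (C) for large $j$, and also (B) if $f$ does. Indeed, violations can only occur over ${\cal K}$, the controls given by (C) at a limit point work nearby, and a limit of violations of (B) is a violation of (B). So i) implies ii) by Theorem \ref{thm:main}. By Proposition \ref{prop:solution}, ii) implies iii).

Now suppose that (B) fails. Then there are a corner $(x_0,w)$, a number $s_0\in]0,1[$ and a barrier pair $(a_0,b_0)$ for $p=p_{s_0}$ such that $f(x_0,w,a_0,b_0)\cdot\n_i\le0$ for $i=1,2$. We perturb $f$ so that this pair becomes the only optimal one, and points strictly outward. Let $G(a,b)=-f(x_0,w,a,b)\cdot p$ and, for $\delta>0$,
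\[
k(b)=\delta\,{\rm dist}(b,b_0)+\max_aG(a,b)-\max_a\{G(a,b)-\delta\,{\rm dist}(a,a_0)\}.
\]
The function $k$ is continuous, $k(b_0)=0$, and $0\le k\le\delta({\rm diam}A+{\rm diam}B)$. Let $\vartheta$ be a smooth function supported in the closed unit ball ${\cal K}$ around $x_0$, with $\vartheta(x_0)=1$. We leave the other modes unchanged, and in the mode $w$ we put
\[
\tilde f=f+\vartheta(x)\Big[\big(\delta\,{\rm dist}(a,a_0)-k(b)\big)\frac{p}{|p|^2}-\delta\big(s_0\n_1+(1-s_0)\n_2\big)\Big].
\]
Then $\|\tilde f-f\|_\infty=O(\delta)$, and $\tilde f$ satisfies (C) for small $\delta$.

The vector $s_0\n_1+(1-s_0)\n_2$ is orthogonal to $p$. So $\tilde G(a,b)=-\tilde f(x_0,w,a,b)\cdot p$ satisfies
\[
\tilde G(a,b)=G(a,b)-\delta\,{\rm dist}(a,a_0)+k(b),\qquad\max_a\tilde G(a,b)=\max_aG(a,b)+\delta\,{\rm dist}(b,b_0).
\]
Let $\tilde h$ be the function \eqref{eq:h} for $\tilde f$. These identities show that $\tilde h(s_0)=0$, and that $(a_0,b_0)$ is the only optimal pair at $s_0$. Moreover, $-\tilde f(x_0,w,a_0,b_0)\cdot(\n_1+\n_2)\ge\delta$. By compactness, optimal pairs at $s$ tend to $(a_0,b_0)$ as $s\to s_0$. Lemma \ref{lem:envelope} then gives $\tilde h'>0$ a.e. near $s_0$. So Proposition \ref{prop:jump} applies to $\tilde f$ for all small $\delta$, and iii) fails. \cvd

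\begin{Example}\label{ex:third}\rm
Let $n=2$, $A=B=[-1,1]^2$, $k>0$, and, in every mode,
\[
f_1=a_1+k(a_2+2b_2),\qquad f_2=b_1+k(b_2+2a_2).
\]
Hypothesis (C) holds exactly when $k<1$, and
\[
UH^0=LH^0=|p_1|-|p_2|+k\big(|p_1+2p_2|-|2p_1+p_2|\big).
\]
If $w_1\ne w_2$, then $h(s)=(1-k)(1-2s)$. If $w_1=w_2$, then
\[
h(s)=\left\{\begin{array}{ll}1-2s-k,&0\le s\le1/3,\\(1-3k)(1-2s),&1/3\le s\le2/3,\\1-2s+k,&2/3\le s\le1.\end{array}\right.
\]
For $k<1/3$, the only zero of $h$ is $s=1/2$. There the barrier pair is unique and $h'<0$, so (B) holds by \eqref{eq:slope}. Both values are then H\"older continuous for every admissible cost and every $\lambda>0$. For $1/3<k<1$, Proposition \ref{prop:jump} applies. Each player still controls his own relay, but for a suitable cost and large $\lambda$ the system has no bounded continuous solution.
\end{Example}

\section{On numerical approximation}\label{sec:num}

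A discretization is sketched in \cite[Section 7]{BMZ}, without a convergence proof. Since Theorem \ref{thm:comparison} applies to semicontinuous functions, the method of Barles-Souganidis \cite{BS} becomes available. We use it for a different scheme, which needs no special rule at the corners.

Let $0<\Delta<1/\lambda$. For $y\in\R^n$, let $\mu_z(y)$, $z\in\Delta\mathbb{Z}^n$, be the weights of multilinear interpolation. They are nonnegative, they vanish if $|z-y|>\sqrt n\Delta$, and they satisfy $\sum_z\mu_z(y)=1$ and $\sum_z\mu_z(y)z=y$. Put $w[z]=w^S$ with $S=\{i\ |\ d_i(z,w)<0\}$, so that $(z,w[z])\in\St$. On the nodes $(x,w)\in\St$, $x\in\Delta\mathbb{Z}^n$, consider the equation
\begin{equation}\label{eq:scheme}
V_\Delta(x,w)=\max_{b\in B}\min_{a\in A}\Big\{\Delta\,\ell+(1-\lambda\Delta)\sum_z\mu_z(x+\Delta f)\,V_\Delta(z,w[z])\Big\},
\end{equation}
where $f$ and $\ell$ are evaluated at $(x,w,a,b)$. The right-hand side is a contraction for the supremum norm. So there is a unique bounded solution, and $|V_\Delta|\le M/\lambda$.

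\begin{Proposition}
Under the hypotheses of Theorem \ref{thm:main}, $V_\Delta(\cdot,w)-\underline V(\cdot,w)\to0$ as $\Delta\to0$, uniformly on the nodes of every compact subset of $\Omega_w$.
\end{Proposition}

{\it Proof.} Let $u(x,w)$ and $v(x,w)$ be the upper and lower limits of $V_\Delta(y,w)$, as $\Delta\to0$ and $y\to x$ along nodes of $\overline\Omega_w$. Let $u(\cdot,w)-\varphi$ have a strict local maximum, equal to $0$, at $x_0$, and suppose that the switching alternative fails there. Along a sequence $\Delta\to0$, there are nodes $x_\Delta\to x_0$ which maximize $V_\Delta(\cdot,w)-\varphi$ over the nodes of a fixed neighborhood, with maximum values $c_\Delta\to0$.

For small $\Delta$, every node $z$ used in \eqref{eq:scheme} at $x_\Delta$ satisfies $V_\Delta(z,w[z])\le\varphi(z)+c_\Delta$. If $w[z]=w$, this follows from maximality. Otherwise $w[z]=w^S$ with $\emptyset\ne S\subseteq K(x_0,w)$, and it follows from $u(x_0,w^S)<\varphi(x_0)$. Therefore
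\[
\varphi(x_\Delta)+c_\Delta\le\max_b\min_a\big\{\Delta\,\ell+(1-\lambda\Delta)\big(\varphi(x_\Delta)+c_\Delta+\Delta f\cdot\nabla\varphi(x_\Delta)\big)\big\}+o(\Delta).
\]
Dividing by $\Delta$ and passing to the limit, we get the first line of \eqref{eq:sub}. So $u$ is a subsolution and, in the same way, $v$ is a supersolution. By \eqref{eq:sandwich}, $u\le\underline V\le v\le u$ in the open sectors, which proves the claim. \cvd

\section{Conclusions}\label{sec:concl}

Under (C) and (B), the values of the thermostatic game are continuous and are characterized by the HJI system, with no decoupling of the dynamics or of the cost. For one controllable relay per player, (B) describes exactly the dynamics for which continuity holds for all costs and discount factors, and persists under small local perturbations.

We have not proved that (B) is necessary when three or more thresholds meet, and a weaker condition may suffice there. Nor have we studied degenerate dynamics, such as $k=1/3$ in Example \ref{ex:third}, without perturbing them. Two further questions are the characterization of the discontinuous values which arise when (B) fails, and the rate of convergence of \eqref{eq:scheme}.

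\end{document}
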